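# Ergodicity and Spectral Density of the $k$-Body Embedded Gaussian Ensembles for Many Bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral density of the $k$-body embedded Gaussian unitary and orthogonal ensembles for $m$ Bosons in $l\ge2$ single-particle states. We prove that the density is ergodic if and only if $k+l\to\infty$. For $m\to\infty$ and $k+l\to\infty$, with no condition on the relative growth of the three parameters, all its moments are given by a single determinantal formula. The formula contains the Gaussian, the $q$-normal laws and the semicircle. For fixed $l$ and $k/m\to\nu\in(0,1)$ it yields laws which are not $q$-normal; for $l=2$ and $\nu=1/2$ it yields Wegner's density of states of the lowest Landau level. For $m\to\infty$ with $k$ and $l$ fixed we find the random limit of the density. Its average is Gaussian in the unitary case but not in the orthogonal case.

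## 1. Introduction

The embedded ensembles of Mon and French [1] are random-matrix models which respect the few-body nature of physical forces. A Gaussian random $k$-body interaction acts on $m$ particles that occupy $l$ degenerate levels. Two questions come before any study of level correlations. What is the shape of the spectrum? And does a typical member of the ensemble have the same shape as the ensemble average?

For Bosons, Asaga, Benet, Rupp and Weidenmüller [2,3] addressed both questions through the low moments. In the dense limit, $m\to\infty$ with $k$ and $l$ fixed, they found that (i) the centroid and the width of the spectrum keep fluctuating, so that the ensemble is not ergodic, and (ii) in the unitary case the kurtosis takes the Gaussian value. They expected a Gaussian average shape in the orthogonal case too, but left this unproved. The fluctuations of centroid and width are known to decay as $l$ grows [3,4].

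Later work has centred on the $q$-normal law, which Erdős and Schröder obtained for quantum spin glasses [5]. Vyas and Kota [6] proposed it for the embedded ensembles on the basis of low moments and simulations. Tall and Tomsovic [7] derived it for the average density of the unitary ensembles with $m/l$ and $k^2/m$ fixed. Bandeira et al. [8] proved it for the related Kikuchi matrices in an iterated limit, which corresponds to taking $l\to\infty$ first. These derivations do not reach $m\gg l$, the regime peculiar to Bosons. For that regime a recent review [9] reports a formula for the fourth moment only.

In this paper we answer both questions for $m\to\infty$, allowing $k$ and $l$ to depend on $m$ in any way.

(i) We bound the variance of spectral averages from above and from below for all finite $k,m,l$. The density is ergodic if and only if $k+l\to\infty$ (Theorem 1).

(ii) For $m\to\infty$ and $k+l\to\infty$ we find all moments of the density (Theorem 2). This is our main result. The crossover from Gaussian to semicircle is $q$-normal when $l\to\infty$, however slowly. For fixed $l$ it follows a different family of laws.

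(iii) In the dense limit we determine the limiting density of each member of the ensemble. The expectation of a Gaussian average fails in the orthogonal case (Theorem 3).

## 2. Definitions

Throughout, $l\ge2$ and $1\le k\le m$. The space of $r$ Bosons has dimension $N_r=\binom{l+r-1}{r}$. We put $N=N_m$ and $N_{-1}=0$. Let $b_1,\dots,b_l$ be the annihilation operators. For a set $\alpha=(n_1,\dots,n_l)$ of occupation numbers, let $\mathcal B_\alpha=\prod_i b_i^{n_i}/\sqrt{n_i!}$. The interaction is

$$
V_k=\sum_{\alpha,\gamma}v_{\alpha\gamma}\,\mathcal B_\alpha^\dagger\mathcal B_\gamma ,\qquad
\overline{v_{\alpha\gamma}v_{\alpha'\gamma'}}=\delta_{\alpha\gamma'}\delta_{\gamma\alpha'}+\delta_{\beta1}\,\delta_{\alpha\alpha'}\delta_{\gamma\gamma'} . \tag{1}
$$

Here $\alpha,\gamma$ run over the $k$-particle states, $v$ is a centred Gaussian Hermitian matrix, and the bar is the ensemble average. Acting on $m$ Bosons, $V_k$ defines the orthogonal ensemble for $\beta=1$ and the unitary ensemble for $\beta=2$. We use the normalization

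$$
H=V_k/\sigma,\qquad \sigma^2=\binom mk\binom{l+m-1}{k}.
$$

Transposes refer to the occupation-number basis. If $H$ belongs to the unitary ensemble, then $H^T$ has the same law as $H$, and $(H+H^T)/\sqrt2$ has the law of the orthogonal ensemble. The unitary ensemble is invariant under the group $U(l)$ of single-particle transformations.

We write $\tau=N^{-1}\mathrm{tr}$ and $\|X\|^2=\overline{\tau(X^\dagger X)}$. The spectral density is the random probability measure $\rho$ with $\rho(f)=\tau(f(H))$. Its average $\overline\rho$ is symmetric, with even moments $M_{2n}(\beta)=\overline{\tau(H^{2n})}$. The kurtosis is written as $M_4/M_2^2=Q+2$.

A *test function* is a bounded real function with bounded continuous derivative. A sequence of ensembles is called *ergodic* if $\mathrm{Var}\,\rho(f)\to0$ for every test function $f$.

A pairing $P$ of $\{1,\dots,2n\}$ consists of $n$ chords $c=(i,j)$ with $i<j$. We denote the partner of $i$ by $P(i)$ and the number of crossings by $\mathrm{cr}(P)$. The *intersection matrix* $A_P$ is the antisymmetric $n\times n$ matrix whose entry for $c=(i,j)$ and $c'=(i',j')$ is

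$$
(A_P)_{cc'}=\begin{cases}+1,& i<i'<j<j',\\ -1,& i'<i<j'<j,\\ 0,&\text{otherwise.}\end{cases}
$$

## 3. The Second Moment

In this section $\beta=2$. We take the following facts from Ref. [3], Sections 3 and 4. The operators on the $m$-Boson space form a direct sum $\mathcal C_0\oplus\dots\oplus\mathcal C_m$, orthogonal with respect to $\tau(X^\dagger Y)$. The $s$-body operators $\mathcal B_\alpha^\dagger\mathcal B_\gamma$ form a basis of $\mathcal C_0\oplus\dots\oplus\mathcal C_s$, so $\mathcal C_s$ has dimension $D_s=N_s^2-N_{s-1}^2$. For $X\in\mathcal C_s$,

$$
\overline{V_kXV_k}=\Lambda^{(s)}(k)\,X,\qquad 
\overline{V_k\,\mathrm{tr}(V_kX)}=\Lambda^{(s)}(m-k)\,X,\qquad
\Lambda^{(s)}(k)=\binom{m-s}{k}\binom{l+m+s-1}{k}. \tag{2}
$$

The second equation is the duality relation. By Pieri's rule, $\mathcal C_s$ carries the irreducible representation of $U(l)$ with highest weight $(s,0,\dots,0,-s)$. These representations are pairwise inequivalent. Each $\mathcal C_s$ is stable under adjoints and transposes. We write $\Pi_s$ for the projection onto it.

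Put $c_s=s(s+l-1)$. Since $(i-s)(i+l-1+s)=c_i-c_s$, the map $\Phi(X)=\overline{HXH}$ acts on $\mathcal C_s$ as the number

$$
\lambda_s=\lambda_s(k)=\frac{\Lambda^{(s)}(k)}{\Lambda^{(0)}(k)}=\prod_{i=m-k+1}^{m}\Big(1-\frac{c_s}{c_i}\Big)_+\in[0,1]. \tag{3}
$$

In particular $\overline{H^2}=1$. Duality gives $\overline{H\,\tau(HX)}=S\,\lambda_s(m-k)X$ on $\mathcal C_s$, where

$$
S=\frac{\Lambda^{(0)}(m-k)}{N\,\Lambda^{(0)}(k)}=\frac{N_{m-k}}{N_kN_m},\qquad 
\frac1{N_k^2}\le S\le\frac1{N_k}\le\frac1{k+l-1}. \tag{4}
$$

The bounds on $S$ follow from $N_{m-k}\le N_m\le N_kN_{m-k}$. Hence, for every fixed matrix $X$,

$$
\overline{H\,\tau(H)}=S\cdot 1,\qquad \overline{|\tau(HX)|^2}\le S\,\tau(X^\dagger X). \tag{5}
$$

We also need an a priori bound. The non-commutative Khintchine inequality [10] states that a centred Gaussian Hermitian matrix with $\overline{H^2}=1$ obeys $\overline{\tau(H^{2n})}\le(2n-1)!!$. Let $Y$ be a product of $p$ factors, each distributed like $H$ and not necessarily independent. Hölder's inequality then gives

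$$
\|Y\|^2\le(2p-1)!! . \tag{6}
$$

Below, $C_n$ denotes constants that depend only on $n$.

## 4. Ergodicity

The number $S$ is the variance of the centroid in the unitary case. It controls the fluctuations of all smooth spectral averages.

**Theorem 1.** *For all $l\ge2$, $1\le k\le m$, $\beta=1,2$ and every test function $f$,*

$$
\frac{2S}{\beta}\,\big[\overline\rho(f')\big]^2\ \le\ \mathrm{Var}\,\rho(f)\ \le\ \frac{2S}{\beta}\,\overline\rho(f'^2). \tag{7}
$$

*A sequence of ensembles is ergodic if and only if $k+l\to\infty$.*

*Proof.* The representation $(H+H^T)/\sqrt2$ shows that Eq. (5) holds for both values of $\beta$, with $S$ replaced by $S_\beta=2S/\beta$. Write $H=\sum_a\xi_aK_a$ with independent standard Gaussians $\xi_a$ and fixed Hermitian matrices $K_a$. The function $F=\rho(f)$ has derivatives $\partial_aF=\tau(K_af'(H))$. By Eq. (5),

$$
\sum_a(\partial_aF)^2\le S_\beta\,\rho(f'^2).
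$$

The upper bound follows, as is usual in random-matrix theory, from the Gaussian Poincaré inequality $\mathrm{Var}\,F\le\sum_a\overline{(\partial_aF)^2}$.

Gaussian integration by parts and the first relation in Eq. (5) give

$$
\overline{F\,\tau(H)}=\sum_a\tau(K_a)\,\overline{\partial_aF}=S_\beta\,\overline\rho(f').
$$

Since $\tau(H)$ is centred with variance $S_\beta$, the Cauchy–Schwarz inequality yields the lower bound.

If $k+l\to\infty$, then $S\to0$ by Eq. (4). Otherwise $N_k$ is bounded along a subsequence. For $f=\arctan$, Jensen's inequality and $M_2\le2$ give $\overline\rho(f')\ge1/3$. Thus $\mathrm{Var}\,\rho(f)\ge1/(9N_k^2)$, which does not tend to zero. ∎

## 5. All Moments of $V_k$

We introduce the parameters

$$
t^2=\frac{k^2}{(m-k)(m-k+l)},\qquad g=(l-1)\,t^2, \tag{8}
$$

with $t\ge0$, and the weights

$$
\Delta_P(l,t)=\det(1+tA_P)^{-(l-1)}. \tag{9}
$$

For $k=m$ we put $t=g=\infty$. In that case $\Delta_P=1$ if $P$ has no crossing, and $\Delta_P=0$ otherwise.

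**Theorem 2.**

*(a) For the unitary ensemble and every $n$,*

$$
\lim_{m\to\infty}\ \sup_{1\le k\le m,\ l\ge2}\ \Big|M_{2n}(2)-\sum_P\Delta_P(l,t)\Big|=0, \tag{10}
$$

*where $P$ runs over the pairings of $\{1,\dots,2n\}$.*

*(b) For all $k,m,l$ we have $|M_{2n}(1)-M_{2n}(2)|\le C_nS^{1/4}$.*

*(c) For each integer $l\ge2$ and each $t\in[0,\infty]$ there is a unique symmetric probability measure $\rho_{l,t}$ with even moments $\sum_P\Delta_P(l,t)$. If $m\to\infty$ and $k+l\to\infty$, then $\rho(f)-\rho_{l,t}(f)\to0$ in mean square, for $\beta=1,2$ and every test function $f$.*

The proof fills the rest of this section. We take $\beta=2$ until stated otherwise.

By Wick's theorem, $M_{2n}(2)=\sum_PW_P$. Here $W_P$ is the average of $\tau$ of a product of $2n$ matrices, in which each chord of $P$ carries its own independent copy of $H$ at both ends. To prove (a), it suffices to show that every sequence with $m\to\infty$ has a subsequence along which

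$$
W_P-\Delta_P(l,t)\to0 . \tag{11}
$$

We may therefore assume that $g\to g_0\in[0,\infty]$, and that $l$ is either constant or tends to infinity. Three cases arise:

- **A.** $l$ is constant and $0<g_0<\infty$.
- **B.** Either $g_0=0$, or $g_0<\infty$ and $l\to\infty$.
- **C.** $g_0=\infty$.

### Case A

Put $d=l-1$. Since $t$ is bounded, $m-k\to\infty$. Hence $k/m\to\nu\in(0,1)$ and $t\to t_0=\nu/(1-\nu)$.

For a unit vector $z\in\mathbb C^l$, define the coherent state $|z;r\rangle=(r!)^{-1/2}(\sum_iz_ib_i^\dagger)^r|0\rangle$. With $dz$ the uniform probability measure on the unit sphere,

$$
\langle z;r|z';r\rangle=(z^\dagger z')^r,\qquad N\!\int\! dz\,|z;m\rangle\langle z;m|=1,
$$

$$
\langle z;m|V_k|z';m\rangle=\binom mk(z^\dagger z')^{m-k}\langle z;k|v|z';k\rangle .
$$

We insert $2n$ resolutions of the identity into $W_P$ and average with Eq. (1). Since $\binom mk^2/\sigma^2=N_{m-k}/N$, we obtain

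$$
W_P=\Big(\frac{N_{m-k}}{N}\Big)^{n}\int\prod_{i=1}^{2n-1}(N\,dz_i)\ \prod_{i=1}^{2n}(z_{i-1}^\dagger z_i)^{m-k}\,(z_{i-1}^\dagger z_{P(i)})^{k}. \tag{12}
$$

We have used $U(l)$ invariance to fix $z_0=z_{2n}=(1,0,\dots,0)$. The prefactor tends to $(1-\nu)^{dn}$.

The integrand does not depend on the phase of any $z_i$. We may thus write $z_i=(\sqrt{1-|w_i|^2/m},\,w_i/\sqrt m)$, with $w_i$ uniformly distributed in the ball $|w_i|^2<m$ of $\mathbb C^d$. The measure $N\,dz_i$ becomes $N\,d!\,(\pi m)^{-d}$ times Lebesgue measure, and this factor tends to $\pi^{-d}$. The integrand converges pointwise to $e^{-\mathcal Q}$, where $w_0=w_{2n}=0$ and

$$
\mathcal Q=\sum_{i=1}^{2n}\Big[|w_i|^2-(1-\nu)\,w_{i-1}^\dagger w_i-\nu\, w_{i-1}^\dagger w_{P(i)}\Big]=\sum_{a,b=1}^{2n-1}L_{ab}\,w_a^\dagger w_b .
$$

To dominate the integrand, let $\vartheta_i=\arccos|z_{i-1}^\dagger z_i|$ be the Fubini–Study distance between neighbours. The triangle inequality gives $|w_a|/\sqrt m\le\sum_i\vartheta_i$, whence $\sum_a|w_a|^2\le4n^2m\sum_i\vartheta_i^2$. As $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$, the modulus of the integrand is at most

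$$
\exp\Big(-\frac{m-k}{8n^2m}\sum_a|w_a|^2\Big).
$$

So dominated convergence applies, and $\mathrm{Re}\,\mathcal Q$ is positive definite. The Gaussian integral gives

$$
W_P\to\big[(1-\nu)^n/\det L\big]^d .
$$

To evaluate the determinant, we regroup $\mathcal Q$ by chords:

$$
\mathcal Q=\sum_{a=1}^{2n-1}w_a^\dagger(w_a-w_{a+1})+\nu\sum_{(i,j)\in P}(w_{i-1}-w_{j-1})^\dagger(w_i-w_j).
$$

Thus $L=L_0+\nu\sum_cu_cy_c^T$, with $u_c=e_{i-1}-e_{j-1}$ and $y_c=e_i-e_j$. Here the $e_a$ are the standard basis vectors, and $e_0=e_{2n}=0$. The matrix $L_0$ is triangular with determinant one, and $(L_0^{-1})_{ab}=\mathbf 1[a\le b]$. For $c=(i,j)$ and $c'=(i',j')$ we find

$$
y_c^TL_0^{-1}u_{c'}=\mathbf 1[i'\le j<j']-\mathbf 1[i'\le i<j']=(A_P-1)_{cc'} .
$$

Therefore $\det L=\det(1+\nu(A_P-1))=(1-\nu)^n\det(1+t_0A_P)$. This proves Eq. (11) in Case A.

### Removing a chord

In Cases B and C put $q=e^{-g_0}$, with the convention $0^0=1$. The non-zero eigenvalues of $A_P$ come in pairs $\pm ia_r$, with $\sum_ra_r^2=\mathrm{cr}(P)$. Hence $\det(1+tA_P)=\prod_r(1+t^2a_r^2)$, and for finite $t$

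$$
e^{-g\,\mathrm{cr}(P)}\le\Delta_P\le\big(1+t^2\,\mathrm{cr}(P)\big)^{-(l-1)}\le\big(1+g\,\mathrm{cr}(P)\big)^{-1}. \tag{13}
$$

In both cases it follows that $\Delta_P\to q^{\mathrm{cr}(P)}$. We must show the same for $W_P$.

Let $X_j=H_1\cdots H_j$ be a product of $j$ independent copies of $H$, with $X_0=1$. Since $\|X_j\|=1$, the numbers $\|\Pi_sX_j\|^2$ form a probability distribution for the rank $s$. We denote its mean values by $\langle\cdot\rangle_j$.

A shortest chord of $P$ encloses $j\ge0$ points. These belong to $j$ different chords, all of which cross it. Let $P'$ be the pairing left after its removal, so that $\mathrm{cr}(P)=\mathrm{cr}(P')+j$. Averaging over the copy on the shortest chord replaces the enclosed product $X_j$ by $\Phi(X_j)$. The Cauchy–Schwarz inequality and Eq. (6) give

$$
|W_P-q^jW_{P'}|\le C_n\|\Phi(X_j)-q^jX_j\|=C_n\big\langle(\lambda_s-q^j)^2\big\rangle_j^{1/2}.
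$$

The right-hand side vanishes for $j=0$. By induction on $n$, it remains to prove

$$
\big\langle(\lambda_s-q^j)^2\big\rangle_j\to0\qquad\text{for each fixed } j\ge1. \tag{14}
$$

Chords are also removed with the help of Eq. (2) in Ref. [7], where the rank of $X_j$ is replaced by its largest value $jk$. That replacement is not available here: for $l\ll k\ll m$ the typical rank is only of order $\sqrt{jkl}$. We need an estimate valid for all $l$.

### The rank of a product

Let $k<m$ and $j\ge1$. Put

$$
\chi=\frac{m(m+l)(l-1)}{l},\qquad \epsilon=1-\lambda_1=\frac{kl}{m(m+l-k)},\qquad\theta=-j\ln\lambda_1 .
$$

We claim that

$$
\langle c_s\rangle_j=\chi\,(1-\lambda_1^j),\qquad 
\langle c_s^2\rangle_j-\langle c_s\rangle_j^2\le(\chi\theta)^2\Big(\frac4k+\frac2l\Big). \tag{15}
$$

Let $T_a\in\mathcal C_1$ be the one-body operators built from a Hilbert–Schmidt orthonormal basis of the traceless Hermitian $l\times l$ matrices. Then $V_1=\xi_0m/\sqrt l+\sum_a\xi_aT_a$, with independent standard Gaussians $\xi_0,\xi_a$. Since $\Lambda^{(s)}(1)=c_m-c_s$ and $\chi=c_m-m^2/l$, Eq. (2) gives

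$$
\sum_aT_aXT_a=(\chi-c_s)X,\qquad X\in\mathcal C_s. \tag{16}
$$

For a fixed matrix $Z$ we have $\overline{X_j^\dagger ZX_j}=\Phi^j(Z)$. Therefore

$$
\langle\chi-c_s\rangle_j=\sum_a\overline{\tau(X_j^\dagger T_aX_jT_a)}=\chi\lambda_1^j ,
$$

which is the first claim. Likewise,

$$
\langle(\chi-c_s)^2\rangle_j=\sum_{a,b}\overline{\tau(X_j^\dagger T_aT_bX_jT_bT_a)}=\chi^2\sum_{s=0}^2\omega_s\lambda_s^j,\qquad
\omega_s=\chi^{-2}\sum_{a,b}\|\Pi_s(T_aT_b)\|^2 .
$$

The $\omega_s$ sum to one. Using Eq. (16) twice more, with $c_1=l$, we find

$$
\sum_s\omega_s(\chi-c_s)=\chi^{-2}\sum_{a,b,e}\tau(T_bT_aT_eT_aT_bT_e)=\frac{(\chi-l)^2}{\chi}.
$$

Let $x_s=c_s/l$, so that $x_0=0$, $x_1=1$ and $x_2=2+2/l$. The last equation says that $\sum_s\omega_sx_s=2-l/\chi$. Together with $x_s^2\le(2+2/l)x_s$, it implies

$$
\sum_s\omega_s(x_s-2)^2\le\frac4l+\frac{2l}{\chi}.
$$

Bernoulli's inequality, applied to each factor in Eq. (3), gives $\lambda_s^j\le e^{-\theta x_s}$. For $x\ge0$, Taylor's formula gives

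$$
e^{-\theta x}\le e^{-2\theta}+\theta e^{-2\theta}(2-x)+\tfrac12\theta^2(x-2)^2 .
$$

The variance of $c_s$ therefore satisfies

$$
\chi^2\Big(\sum_s\omega_s\lambda_s^j-e^{-2\theta}\Big)\le(\chi\theta)^2\Big(\frac{l}{\chi\theta}+\frac2l+\frac l\chi\Big).
$$

Both $\chi$ and $\chi\theta$ are at least $\chi\epsilon\ge k(l-1)\ge kl/2$. This proves Eq. (15).

### Case B

Eq. (8) implies $g\ge(k/m)^2\min(m,l)/4$. Hence $k/m\to0$, and $\epsilon\le k/m\to0$. Put

$$
\eta=\sum_{i=m-k+1}^m\frac1{c_i}=(1+o(1))\,\frac{k}{m(m+l)} .
$$

Then $\eta\chi\epsilon=(1+o(1))\,g$, so Eq. (15) gives $\langle\eta c_s\rangle_j\to jg_0$.

If $g_0=0$, Eq. (14) follows from $(1-\lambda_s)^2\le1-\lambda_s\le\eta c_s$.

If $g_0>0$, then $l\to\infty$. Also $k\to\infty$, because $g\le k^2/(m-k)$. Since $\eta\chi\theta\to jg_0$, the variance of $\eta c_s$ tends to zero by Eq. (15). So $\eta c_s\to jg_0$ in probability. Each ratio $c_s/c_i$ in Eq. (3) is at most $(1+o(1))\,\eta c_s/k$, which tends to zero in probability. It follows that $\lambda_s\to e^{-jg_0}$ in probability. As $\lambda_s$ is bounded, Eq. (14) holds.

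### Case C

Here $q=0$. Let $H$ be independent of $X_j$. Averaging $\tau(X_j^\dagger HX_jH)$ first over $H$, or first over $X_j$, shows that $\langle\lambda_s\rangle_j=\langle\lambda_s^j\rangle_1$. For $j\ge1$, therefore,

$$
\langle\lambda_s^2\rangle_j\le\langle\lambda_s^j\rangle_1\le\langle\lambda_s\rangle_1=Q .
$$

The last equality holds because $Q=M_4-2$ is the weight $W_P$ of the pairing with two crossing chords. It suffices to show that $Q\to0$.

At fixed $m$ and $l$, the quantity $Q=Q(k)$ does not increase with $k$. To see this, let $G$ be an independent normalized interaction of rank $r$, and put

$$
Q(k,r)=\overline{\tau(HGHG)}=\sum_s\lambda_s(r)\,\|\Pi_sH\|^2 .
$$

This is symmetric in $k$ and $r$, and non-increasing in $r$ by Eq. (3). For $r\le k$ we get $Q(k,k)\le Q(k,r)\le Q(r,r)$.

Now fix $\Gamma>0$. Let $g(r)$ be the value of $g$ for rank $r$. It increases with $r$, and

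$$
\frac{r^2}{(m-r)(m-r+2)}\le g(r)\le\frac{r^2}{m-r}.
$$

For large $m$ there is a largest $r$ with $g(r)\le\Gamma$, and it satisfies $r<k$. The lower bound forces $m-r\to\infty$. The upper bound, applied to $r+1$, forces $r\to\infty$. Thus $g(r+1)/g(r)\to1$, and so $g(r)\to\Gamma$. Case A or Case B applies to rank $r$, and Eq. (13) gives

$$
\limsup Q(k)\le\limsup Q(r)\le\frac1{1+\Gamma}.
$$

Since $\Gamma$ is arbitrary, $Q\to0$. This completes the proof of (a).

### The orthogonal ensemble

We apply Wick's theorem to $(H+H^T)/\sqrt2$. Each pairing $P$ yields $4^n$ terms of weight $2^{-n}$. In $2^n$ of them every chord has the same matrix at both ends, and each of these terms equals $W_P$. Every other term has a *twisted* chord, with a copy $H$ at one end and $H^T$ at the other. We show that such a term is at most $C_nS^{1/4}$ in modulus.

Take a shortest twisted chord. We may assume that it has $H$ at its left end. Let $X$ be the product it encloses. No copy occurs in $X$ together with its transpose, so the law of $X$ is $U(l)$ invariant. Define $\Psi(Z)=\overline{HZH^T}$ for fixed $Z$. By the Cauchy–Schwarz inequality and Eq. (6), it is enough to prove

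$$
\|\Psi(X)\|^2\le2\sqrt S\,\|X\|^2 . \tag{17}
$$

Let $H'$ be a further independent copy, and put $Y=H'H$. Then

$$
\|\Psi(X)\|^2=\overline{\tau(YXY^TX^\dagger)} .
$$

By Schur's lemma, the map $Z\mapsto\overline{XZX^\dagger}$ acts on $\mathcal C_s$ as a number $\Theta_s$, and $\overline{XX^\dagger}=\overline{X^\dagger X}=\|X\|^2\cdot1$. The Cauchy–Schwarz inequality gives $|\Theta_s|\le\|X\|^2$.

Expand $\Pi_sY=\sum_ay_aC^{(sa)}$ in a Hermitian orthonormal basis of $\mathcal C_s$. The group $U(l)$ acts on this basis by real orthogonal matrices, and the law of $Y$ is invariant. So Schur's lemma gives $\overline{y_ay_b}=\zeta_s\delta_{ab}$. Eq. (5), applied to $y_a=\tau(C^{(sa)}H'H)$, and the normalization $\|Y\|=1$ yield

$$
|\zeta_s|\le\overline{|y_a|^2}\le S,\qquad\sum_s|\zeta_s|D_s\le1 .
$$

Transposition permutes the $s$-body operators $\mathcal B_\alpha^\dagger\mathcal B_\gamma$ and fixes $N_s$ of them. Its trace on $\mathcal C_s$ is thus $d_s=N_s-N_{s-1}\le D_s/N_s$. Consequently,

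$$
\|\Psi(X)\|^2=\sum_s\Theta_s\zeta_sd_s\le\|X\|^2\sum_s|\zeta_s|d_s .
$$

In the last sum, the terms with $N_s\le S^{-1/2}$ contribute at most $S\cdot S^{-1/2}$, because the sum of the $d_s$ telescopes. The remaining terms contribute at most $S^{1/2}\sum_s|\zeta_s|D_s\le S^{1/2}$. This proves Eq. (17), and with it (b).

### Convergence of the density

For $0<t<\infty$, Case A exhibits the numbers $\sum_P\Delta_P(l,t)$ as limits of moments of symmetric probability measures. For $t=0$ and $t=\infty$ they are the moments of the Gaussian and of the semicircle. They never exceed $(2n-1)!!$. So $\rho_{l,t}$ exists, and it is unique by Carleman's criterion.

Let $m\to\infty$ and $k+l\to\infty$, so that $S\to0$. Every subsequence has a further subsequence along which all moments of $\rho_{l,t}$ converge. By (a) and (b), the moments of $\overline\rho$ have the same limits. These limits again satisfy Carleman's criterion, so both measures converge weakly to the same law. Hence $\overline\rho(f)-\rho_{l,t}(f)\to0$, and Theorem 1 completes the proof of (c). ∎

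## 6. Shape of the Spectrum

Every sequence with $m\to\infty$ and $k+l\to\infty$ has a subsequence of one of the following four types. In each, Theorem 2 gives weak convergence of $\rho$ in probability, for $\beta=1$ and $\beta=2$.

| Regime | Limiting density |
|---|---|
| $g\to0$ | Gaussian |
| $l\to\infty$ and $g\to g_0\in(0,\infty)$ | $q$-normal, with moments $\sum_Pq^{\mathrm{cr}(P)}$ and $q=e^{-g_0}$ |
| $l$ fixed and $k/m\to\nu\in(0,1)$ | $\rho_{l,t}$ with $t=\nu/(1-\nu)$ |
| $g\to\infty$ | semicircle |

For fixed $m/l$ we recover the value $q=\exp[-k^2/(m(1+m/l))]$ of Ref. [7]. The crossover takes place at $k$ of order $\sqrt m$ when $l\gtrsim m$, but only at $k$ of order $m/\sqrt l$ when $l\ll m$.

The fourth and sixth moments of $\rho_{l,t}$ are

$$
2+Q\qquad\text{and}\qquad 5+6Q+3(1+2t^2)^{1-l}+(1+3t^2)^{1-l},\qquad\text{where } Q=(1+t^2)^{1-l}. \tag{18}
$$

As an illustration, take the small system $l=5$, $m=10$ with $k=1,\dots,5$. The formula gives $Q=0.969,\ 0.860,\ 0.666,\ 0.420,\ 0.198$. The exact unitary values are $0.969,\ 0.861,\ 0.664,\ 0.405,\ 0.172$ [9].

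The $q$-normal law with the same kurtosis has sixth moment $5+6Q+3Q^2+Q^3$. For $0<t<\infty$ this is strictly smaller than the value in Eq. (18). The laws in the third row are therefore not $q$-normal.

Their support differs as well. In the unitary ensemble, $\langle z;m|H|z;m\rangle$ is Gaussian with variance $N_{m-k}/N\to(1+t)^{1-l}$. Jensen's inequality gives $\tau(H^{2n})\ge\int dz\,\langle z;m|H|z;m\rangle^{2n}$. So the $2n$-th moment of $\rho_{l,t}$ is at least $(2n-1)!!\,(1+t)^{-n(l-1)}$, and its support is unbounded. A $q$-normal law with $q<1$ has compact support.

The point $l=2$, $t=1$ can be solved in closed form. For Bosons in two levels with $k/m\to1/2$, the limiting density is

$$
\rho_{2,1}(E)=\frac{2}{\pi^{3/2}}\,\frac{e^{E^2}}{1+(\mathrm{erfi}\,E)^2},\qquad \mathrm{erfi}\,E=\frac2{\sqrt\pi}\int_0^Ee^{y^2}dy . \tag{19}
$$

This is the density of states found by Wegner [11] for the lowest Landau level in a white-noise potential. The summation of the moments by counting Euler circuits is due to him, and we recall it for completeness.

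Identify the two ends of each chord of $P$ on an oriented cycle of length $2n$. This gives a directed graph with two entries and two exits at each vertex. By the theorem of Macris and Pulé [12], it has exactly $\det(1+A_P)$ Euler circuits.

Now label the $n$ vertices, and the entries and exits at each. Among the $(2n)!$ ways of joining exits to entries, let $G_n$ be connected. The connected graphs with a marked arc and an Euler circuit correspond bijectively to the pairings $P$ with one of $n!\,4^n$ labellings. Weighting each by the inverse number of circuits gives $2nG_n=n!\,4^n\mu_{2n}$, where $\mu_{2n}=\sum_P\Delta_P(2,1)$. The exponential formula then yields the identity of formal series

$$
\sum_{n\ge1}\frac{\mu_{2n}}{2n}\,x^n=\ln\sum_{n\ge0}(2n-1)!!\,(x/2)^n. \tag{20}
$$

Let $F(E)=\frac12+\frac1\pi\arctan(\mathrm{erfi}\,E)$ be the distribution function of the right-hand side of Eq. (19). For $\mathrm{Im}\,\zeta>0$, put $\mathcal G(\zeta)=\pi^{-1/2}\int e^{-y^2}(\zeta-y)^{-1}dy$. Its boundary value is $\sqrt\pi\,e^{-E^2}(\mathrm{erfi}\,E-i)$, whose argument is $-\pi(1-F(E))$. Thus $\ln\mathcal G(\zeta)$ and $-\int\ln(\zeta-y)\,dF(y)$ have bounded imaginary parts with equal boundary values. Their difference vanishes as $\zeta\to i\infty$, so they coincide. Expanding in $1/\zeta$ shows that the moments of $F$ obey Eq. (20). This proves Eq. (19).

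## 7. The Dense Limit

We turn to the non-ergodic case, in which $k$ and $l$ are fixed. We use the same $k$-body matrix $v$ for all $m$, and define

$$
h(z)=\langle z;k|v|z;k\rangle,\qquad a_r=\prod_{i=1}^r\frac{2i}{l-1+2i}.
$$

**Theorem 3.** *Let $k\ge1$ and $l\ge2$ be fixed, and let $m\to\infty$. For every $v$ and every test function $f$,*

$$
\rho(f)\to\int dz\,f(h(z)). \tag{21}
$$

*For $\beta=2$, the average $\overline\rho$ tends to the standard Gaussian. For $\beta=1$, it tends to the mixture over $z$ of centred Gaussians with variance $1+|z^Tz|^{2k}$. This mixture is not Gaussian, and*

$$
\lim_{m\to\infty}Q=1+\frac{3\,(a_{2k}-a_k^2)}{(1+a_k)^2}>1 . \tag{22}
$$

Eq. (21) is an instance of the coherent-state classical limit [13]. That limit was applied to the two-level ensemble in Ref. [14]. Superpositions of Gaussians of varying width were noted for a related Bosonic model in Ref. [15].

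*Proof.* The operator $k!\,V_k$ is the normal-ordered form of the polynomial $h$, with $z$ replaced by $b$. Hence $(k!\,V_k)^p$ is the normal-ordered form of $h^p$, plus normal-ordered terms of lower degree whose coefficients do not depend on $m$.

A normal-ordered polynomial $R$ of degree $r$ in both $b^\dagger$ and $b$ has expectation $m(m-1)\cdots(m-r+1)R(z)$ in the state $|z;m\rangle$. Moreover, $\tau(X)=\int dz\,\langle z;m|X|z;m\rangle$ and $k!\,\sigma/m^k\to1$. It follows that $\tau(H^p)\to\int dz\,h(z)^p$. Since $h$ is bounded, Eq. (21) follows.

By Eq. (1), $h(z)$ is a centred Gaussian variable with variance $1+\delta_{\beta1}|z^Tz|^{2k}$. Averaging Eq. (21) gives the stated limits of $\overline\rho$. The moments converge too, because $M_{2n}\le2^n(2n-1)!!$ uniformly in $m$.

For a standard complex Gaussian vector $\xi\in\mathbb C^l$, the multinomial theorem shows that the mean of $|\xi^T\xi|^{2r}$ is $(r!)^2$ times the coefficient of $x^r$ in $(1-4x)^{-l/2}$. In terms of rising factorials, this is $4^rr!\,(l/2)_r$. The mean of $|\xi|^{4r}$ is $(l)_{2r}=4^r(l/2)_r((l+1)/2)_r$. Taking the ratio, we get $\int dz\,|z^Tz|^{2r}=a_r$.

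For $\beta=1$, therefore, $M_2\to1+a_k$ and $M_4\to3(1+2a_k+a_{2k})$. This gives Eq. (22). The inequality is strict because $|z^Tz|$ is not constant for $l\ge2$. ∎

For $k=l=2$, the case simulated in Ref. [2], Eq. (22) gives $Q\to1+576/3703\approx1.16$. The average density thus keeps a modest excess kurtosis, however large $m$ becomes.

## 8. Conclusions

We have determined the spectral density of the Bosonic embedded unitary and orthogonal ensembles for $m\to\infty$, for any behaviour of $k$ and $l$. Ergodicity of the density fails precisely when $k+l$ stays bounded along a subsequence. For fixed $k$ and $l$, each member of the ensemble follows the value distribution of its own classical Hamiltonian. When $k+l\to\infty$, a typical member follows $\rho_{l,t}$, which is the same for both symmetry classes. This family reduces to the $q$-normal laws as $l\to\infty$, and for two levels it passes through Wegner's law.

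Our results concern the density on the scale of the width of the spectrum. We have not obtained a rate of convergence in Eq. (10), and we make no statement about level correlations on the scale of the mean spacing.
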